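# Fixed-Confidence Treatment Allocation Across Many Groups: The Exact Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact constants in fixed-confidence identification are known mainly for a fixed number of groups and a vanishing error probability δ. Allocation problems often have many groups and an ordinary value of δ. We determine the exact first-order sample complexity of certifying an ε-optimal capacity-constrained allocation across $M\to\infty$ groups, for every δ from constant to exponentially small in $M$. The answer is a single-group design problem with a rate–distortion objective. It bounds all adaptive procedures from below, and one procedure attains it on every population while controlling error in finite samples. When $\log(1/\delta)=o(M)$, certification needs no more data to first order than a Bayesian who knows the population. The classical characteristic time describes only the opposite end of the curve, and in between the true cost can exceed the sum of both benchmarks by an arbitrarily large factor. At ordinary confidence levels, an unknown prognostic function is free when the groups share it, whereas differences between groups can remove almost all of the gain from covariates.

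## 1 Introduction

A provider with thousands of sites and capacity to upgrade half of them may run a randomized experiment before choosing. Each site contributes a modest number of observations, and the provider wants 95% confidence that the chosen allocation is nearly optimal. Anonymous (2027) studies capacity-constrained allocation for a fixed set of groups as $\delta\downarrow0$. In that limit the optimal sample size is $T^*\log(1/\delta)$, prognostic covariates can reduce $T^*$, and learning the prognostic functions has no first-order cost. The limit can be remote: on the grid reported there, the learned procedure first beats the covariate-free benchmark at $\delta=e^{-200}$.

Two lines of work bear on the provider's problem. In pure exploration, change of measure gives exact constants as $\delta\downarrow0$ (Garivier & Kaufmann, 2016; Degenne & Koolen, 2019), but the neglected terms can dominate when there are many arms (Simchowitz et al., 2017; L. Chen et al., 2017). For selecting many arms with small average regret, Zhou et al. (2014) give the worst-case order and J. Chen et al. (2017) give instance-dependent bounds up to logarithmic factors. Casacuberta & Hardt (2026) obtain faster allocation rates for regular effect distributions.

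The second line exploits the number of groups. Compound decision theory shows that a prior can be learned across groups (Robbins, 1951; Greenshtein & Ritov, 2009; Gu & Koenker, 2023). With a known prior, large adaptive selection problems decouple into single-group problems (Hu & Frazier, 2017; Brown & Smith, 2020). These results concern average performance and do not give a stopping rule that is valid on every instance. We therefore ask:

> *Exactly how many observations are needed to certify a near-optimal allocation across many groups at a given confidence level, and how many of them do prognostic covariates save?*

Suppose the empirical distribution of the groups' parameters tends to $\pi$, while $\delta\to\delta_\infty$ and $M^{-1}\log(1/\delta)\to\gamma$. We prove that the optimal expected sample size is
$$(1-\delta_\infty)\,t^*(\pi,\gamma)\,M+o(M),$$
with $t^*$ given by Eq. (4). To our knowledge, no exact instance-wise constant was previously known for this problem in this regime, even without covariates. A related joint scaling of problem size and reliability appears in active hypothesis testing (Naghshvar & Javidi, 2013).

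The paper makes three **contributions**:

1. We derive $t^*$ and prove that it is a lower bound for all adaptive procedures, including those tuned to the true instance up to the labels of its groups.
2. We attain it with one procedure. The stopping rule averages the alternative likelihood over relabelings before maximizing it. The usual generalized likelihood ratio can lose an unbounded factor.
3. We identify both ends of the curve $\gamma\mapsto t^*(\pi,\gamma)$ and show that unknown prognostic functions can have an arbitrarily large first-order cost.

## 2 Problem Setup

**Deployment objective.** There are $M$ groups of equal mass and a finite treatment set $\mathcal A$ with probability simplex $\Delta$. Group $m$ has an unknown *type* $u_m$ in a compact metric space $\mathcal U$. Its vector of mean outcomes is $\theta(u_m)\in[-b,b]^{\mathcal A}$, where $\theta$ is continuous. An instance is $\mathbf u=(u_1,\dots,u_M)$, with empirical distribution $\pi_{\mathbf u}$. An allocation $\mathbf z\in\Delta^M$ is feasible if $M^{-1}\sum_m z_m\in\mathcal C$. The nonempty compact convex set $\mathcal C\subseteq\Delta$ encodes the capacities.

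For a law $\pi$ on $\mathcal U$, and a law $\nu$ of $(u,z)$ with type marginal $\nu_{\mathcal U}$, define
$$V(\pi)=\max\{\mathbb E[z^\top\theta(u)]:u\sim\pi,\ \mathbb Ez\in\mathcal C\},\qquad \mathrm{Reg}(\nu)=V(\nu_{\mathcal U})-\mathbb E_\nu[z^\top\theta(u)].$$
The maximum is over joint laws. Replacing $z$ by $\mathbb E[z\mid u]$ shows that a function of $u$ attains it. Mixing joint laws shows that $V$ is concave, and any coupling of $u\sim\pi$ and $u'\sim\pi'$ gives $|V(\pi)-V(\pi')|\le\mathbb E\|\theta(u)-\theta(u')\|_\infty$. Hence $\mathrm{Reg}$ is concave and weakly continuous.

Write $\mathrm{Reg}(\mathbf u,\mathbf z)$ for its value at the empirical law of $(u_m,z_m)$. This is the value lost relative to the best feasible allocation. Fix a tolerance $\varepsilon>0$ and assume that
$$\text{for each }c\in\mathcal C\text{ there is a }\pi'\text{ with }V(\pi')-c^\top\mathbb E_{\pi'}\theta>\varepsilon.\tag{1}$$
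If (1) fails, some constant allocation is always ε-optimal and no experiment is needed.

**Observation model.** A unit of type $u$ that receives treatment $a$ yields an observation with law $P_{u,a}$ on a Polish space.

**Assumption 1.** Each $P_{u,a}$ has a positive density $f_{u,a}(o)$, jointly continuous in $(u,o)$, with respect to a probability law $P_{0,a}$. The envelope $h(o)=\max_{u,a}|\log f_{u,a}(o)|$ satisfies $\sup_{u,a}\int h^2\,dP_{u,a}<\infty$. Distinct types have different laws under some treatment.

Write $D_a(u,v)=D_{\rm KL}(P_{u,a}\|P_{v,a})$. Our leading example is the *prognostic model* of Anonymous (2027):
$$X\sim P_X,\qquad Y\mid X,a\sim N(\theta_a+r_a(X),\sigma_a^2).$$
Here $u=(\theta_a,r_a)_a$, with $\theta_a\in[-b,b]$ and $r_a$ in a ball of a centered reproducing kernel Hilbert space. We take a continuous kernel on a compact covariate space on which $P_X$ has full support. The ball is then compact in the supremum norm and $h\le K(1+|y|)$ for a constant $K$.

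Assumption 1 thus holds for the *full* observation $(X,Y)$. It also holds for the *coarsened* observation $Y$ once types with the same outcome laws are identified. The general assumption does not require Gaussian outcomes, known variances, or a known covariate law.

**Sequential experiment.** We treat two protocols.

- Under **arrivals**, each round's group is drawn uniformly and independently.
- Under **recruitment**, the procedure chooses the group, as in a multi-armed bandit.

Given the past and the group, the procedure chooses treatment probabilities from a compact convex set $\mathcal Q\subseteq\Delta$ containing a strictly positive vector $q^0$. It then draws the treatment and receives a fresh observation. Procedures may randomize.

**Fixed-confidence objective.** A procedure with stopping time $\tau$ and feasible output $\hat{\mathbf z}$ is *δ-correct* if
$$\mathbb P_{\mathbf u}\big(\tau<\infty,\ \mathrm{Reg}(\mathbf u,\hat{\mathbf z})\le\varepsilon\big)\ge1-\delta\qquad\text{for every }\mathbf u\in\mathcal U^M.$$
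No prior enters this requirement. Let $\bar{\mathbb P}_{\mathbf u}$ be the law obtained after relabeling the groups uniformly at random. This standard convention prevents a procedure from hard-coding the answer (Simchowitz et al., 2017). The instance-wise sample complexity is $N^*(\mathbf u,\delta)=\inf\bar{\mathbb E}_{\mathbf u}\tau$, where the infimum is over δ-correct procedures. All limits are taken along deterministic sequences with
$$M\to\infty,\qquad\pi_{\mathbf u}\to\pi\text{ weakly},\qquad\delta\to\delta_\infty\in[0,1),\qquad M^{-1}\log(1/\delta)\to\gamma\in[0,\infty).\tag{2}$$

## 3 Fixed-Confidence Sample Complexity

### 3.1 The Many-Group Characteristic Time

A *plan* $\xi$ is a randomized rule that experiments on one group, using only that group's data and probabilities in $\mathcal Q$, and ends with a decision $z\in\Delta$. Under arrivals it has a duration $t$ and receives units at the observed times $s_i$ of a rate-one Poisson process on $[0,t]$. Under recruitment it decides when to stop, and we set $s_i=0$. Its *record* is $w=((s_i,a_i,o_i)_{i\le n},z)$, with likelihoods
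$$L_u(w)=\prod_{i\le n}f_{u,a_i}(o_i),\qquad L_\pi(w)=\int L_u(w)\,\pi(du).$$
Let $\mu$ be the law of $w$ when $u\sim\pi$. The plan is *admissible* if its size $|\xi|=\mathbb E_\mu n$ is finite and $\mathbb E_\mu z\in\mathcal C$.

An *explanation* of the plan is a joint law $\nu$ of a type $v$ and a record $w\sim\mu$. With $I_\nu$ denoting mutual information, its cost is
$$C(\nu)=I_\nu(v;w)+\mathbb E_\nu\log\frac{L_\pi(w)}{L_v(w)}.\tag{3}$$
Define
$$J(\xi)=\inf_{\nu:\ \mathrm{Reg}(\nu)\ge\varepsilon}C(\nu),\qquad t^*(\pi,\gamma)=\inf\{|\xi|:\xi\text{ admissible},\ J(\xi)>\gamma\}.\tag{4}$$

The second term of (3) is the log likelihood lost by attributing the records to the types $v$. It can be negative, because these types may be fitted to the noise. The first term charges for that fitting: an instance is fixed before the data arrive, and only an exponentially small fraction of its relabelings match the records in a prescribed way. The same combination of terms appears in rate–distortion theory and in the entropic-transport form of deconvolution (Cover & Thomas, 2006; Rigollet & Weed, 2018).

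Two simpler quantities describe the ends of the curve. The *Bayes time* is
$$t_{\rm B}(\pi)=\inf\{|\xi|:\xi\text{ admissible},\ B(\xi)\le\varepsilon\},\qquad B(\xi)=V(\pi)-\mathbb E[z^\top\theta(u)],$$
where $u\sim\pi$ is the true type. The population form of the classical characteristic time is
$$T(\pi)^{-1}=\sup_{\alpha,\zeta}\ \inf\Big\{\mathbb E\sum_a\alpha_a(u)D_a(u,v):u\sim\pi,\ \mathrm{Reg}\big(\mathrm{law}(v,\zeta(u))\big)\ge\varepsilon\Big\}.\tag{5}$$
The infimum is over joint laws of $(u,v)$, and $\zeta:\mathcal U\to\Delta$ satisfies $\mathbb E\zeta(u)\in\mathcal C$. Under arrivals, $\alpha(u)\in\mathcal Q$. Under recruitment, $\alpha(u)$ is a nonnegative multiple of a point of $\mathcal Q$ and $\mathbb E\|\alpha(u)\|_1=1$.

**Proposition 1 (The two ends).** *For every $\pi$, we have $0<T(\pi)<\infty$ and*
$$t^*(\pi,0)=t_{\rm B}(\pi),\qquad t^*(\pi,\gamma)\ge\gamma T(\pi),\qquad\lim_{\gamma\to\infty}\frac{t^*(\pi,\gamma)}{\gamma}=T(\pi).$$

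Appendix A contains the proof. In particular, $t^*(\pi,0)$ is unaffected by how many other types the procedure must guard against.

### 3.2 Lower Bound

**Theorem 1 (Many-group lower bound).** *Under either protocol, every sequence of δ-correct procedures satisfies, along (2),*
$$\limsup\bar{\mathbb P}_{\mathbf u}(\tau\le tM)\le\delta_\infty\qquad\text{for every }t<t^*(\pi,\gamma).$$
*Consequently $\liminf\bar{\mathbb E}_{\mathbf u}\tau/M\ge(1-\delta_\infty)\,t^*(\pi,\gamma)$.*

A general procedure can make each group's treatment depend on every other group's data. Appendix B shows that the empirical distribution of its records nevertheless accumulates only at laws of single-group plans. A cheap explanation of such a law then yields a mixture of instances on which the procedure errs too often.

## 4 Adaptive Procedure

### 4.1 Learning the Population

Under arrivals, the procedure separates successive rounds by artificial exponential gaps of rate $M$. The groups then have independent rate-one Poisson arrival processes. Under either protocol it can therefore run independent copies of a plan on all groups.

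A *probe* of size $\eta$ collects a Poisson$(\eta)$ number of observations from a group, with treatments drawn from $q^0$. Let $d$ metrize weak convergence on $\mathcal U$. The appendices construct three tools.

- **Pilot (Lemma 8).** For some $\eta_M\to0$, probes of size $\eta_M$ give a finitely valued estimator $\hat\pi$ with $\sup_{\mathbf u}\mathbb P_{\mathbf u}(d(\hat\pi,\pi_{\mathbf u})>\eta_M)\le\eta_M$.
- **Repair (Lemma 2).** One stochastic matrix, applied to all decisions, makes an allocation feasible. The average change is at most the $\ell_1$ distance of the mean decision from $\mathcal C$.
- **Fallback (Lemma 8).** For each $\delta'$, a $\delta'$-correct procedure uses at most $K(M+\log(1/\delta'))$ observations in expectation, where $K$ depends only on the model and ε.

### 4.2 Relabeled Evidence and Stopping

For a permutation $g$, write $g\mathbf v=(v_{g(m)})_m$. Given records $w_1,\dots,w_M$ with feasible decisions $\mathbf z$, define
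$$\mathcal E=\frac{\prod_mL_{\hat\pi}(w_m)}{\displaystyle\sup_{\mathbf v\in\mathcal U^M}\frac1{M!}\sum_g\mathbf 1\{\mathrm{Reg}(g\mathbf v,\mathbf z)>\varepsilon\}\prod_mL_{v_{g(m)}}(w_m)}.\tag{6}$$
Without the average over $g$, this is a universal-inference statistic (Wasserman et al., 2020), the kind used by Anonymous (2027). Averaging a likelihood over a symmetry is familiar from profile maximum likelihood (Orlitsky et al., 2004) and invariant e-statistics (Pérez-Ortiz et al., 2024). Here the error indicator sits inside the average, and the average produces the mutual-information term in (3).

**Complete procedure.** Set $\delta'=\delta/(2M)$. Each step uses fresh observations.

1. Run the pilot and compute $\hat\pi$.
2. Run independent copies of a plan, aborting if they require more than $M/\sqrt{\eta_M}$ observations. If they finish, repair the decisions, and output them if $\mathcal E\ge1/\delta'$.
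3. Otherwise run the fallback.

The plan in Step 2 minimizes, to within one observation, the largest expected cost of Steps 2 and 3 over instances $\mathbf v$ with $d(\pi_{\mathbf v},\hat\pi)\le\eta_M$.

**Theorem 2 (Validity and optimality).** *Under either protocol, the procedure is $(\delta/M)$-correct for all $M$ and δ. Along every sequence (2),*
$$\mathbb E_{\mathbf u}\big|\tau/M-t^*(\pi,\gamma)\big|\to0.$$

The unused error budget can be spent by returning an arbitrary feasible allocation at once with probability $\delta(1-1/M)$. Together with Theorem 1, this gives the main result.

**Corollary 1 (Exact sample complexity).** *Along (2), $N^*(\mathbf u,\delta)/M\to(1-\delta_\infty)\,t^*(\pi,\gamma)$. One procedure, which is not given $\pi$, attains this limit for every $\pi$.*

Thus $t_{\rm B}(\pi)M+o(M)$ observations suffice for any error probability $e^{-o(M)}$. Learning the population and certifying the answer both have lower-order cost. At fixed δ, the classical expression $T(\pi)\log(1/\delta)$ is too small by a factor of order $M$ whenever $t_{\rm B}(\pi)>0$.

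## 5 Examples

### 5.1 Setup

We use the prognostic model under arrivals, with $\mathcal A=\{0,1\}$, unit variances, $b=1$, and $\mathcal Q=\Delta$. At most half of the population may receive treatment 1. Subscripts F and C refer to full and coarsened observations. Subscript 0 refers to the model with $r\equiv0$ and the same law of $\theta$, which is the model obtained by subtracting known prognostic functions. Proofs are in Appendix D.

### 5.2 Results

**Proposition 2 (Value of prognostic covariates).**

*(a) For every $\pi$ and γ, $t^*_{\rm F}(\pi,\gamma)\le t^*_{\rm C}(\pi,\gamma)$ and $T_{\rm F}(\pi)=T_0(\pi)$.*

*(b) If $r$ is constant under $\pi$, then $t^*_{\rm F}(\pi,0)=t^*_0(\pi,0)$.*

*(c) Let $\varepsilon=1/4$. For every $K>1$, there are a prognostic model and populations $\pi_1,\pi_2$, with the same law of $\theta$ and the same coarsened law, such that at $\gamma=0$*
$$t^*_{\rm F}(\pi_1)=t^*_0\le t^*_{\rm C}/K,\qquad t^*_{\rm F}(\pi_2)\ge(1-1/K)\,t^*_{\rm C}.$$

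The equality in (a) is the analogue of Corollary 1 of Anonymous (2027). It assigns the same difficulty to the two populations in (c). At fixed confidence, however, covariates save almost all observations on one and almost none on the other. In (b), the procedure is not told that $r$ is shared, and it remains valid when $r$ is not shared.

**Proposition 3 (The middle of the curve).** *Let $\pi$ be the point mass at $\theta=0$, $r=0$. If $144\varepsilon^4\le\gamma\le48^{-2}$, then*
$$t^*_{\rm F}(\pi,\gamma)\ge\frac{\sqrt\gamma}{12\varepsilon^2},\qquad t_{\rm B}(\pi)+\gamma T_{\rm F}(\pi)\le\frac{8\gamma}{\varepsilon^2}.$$

Adding the two benchmarks therefore misses the answer by an unbounded factor. The total scale $\sqrt{M\log(1/\delta)}/\varepsilon^2$ is the one found in high-confidence identity testing (Diakonikolas et al., 2018).

**Why the average is needed.** Take the same $\pi$, with $\varepsilon=1/4$, fixed δ, and even $M$. Our procedure stops after $o(M)$ observations. Given any output, assign $\theta=(0,1)$ to the half of the groups that it treats least and $\theta=(0,-1)$ to the rest. Its regret is then at least $1/2$. Changing a fraction $c$ of the types changes regret by at most $4c$.

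With fewer than $M/16$ observations, we can thus give every observed group its maximum-likelihood type and keep the regret above ε. The generalized likelihood ratio then equals one, so no threshold above one is crossed.

## 6 Conclusion

For many groups, the sample complexity of fixed-confidence allocation is given by one curve. It starts at the Bayes time, has the classical characteristic time as its asymptotic slope, and is attained by averaging the alternative likelihood over relabelings. At ordinary confidence levels, the value of covariates depends on how the prognostic functions vary across groups.

**Limitations and future work.** The groups have equal masses and common treatment costs, and design constraints apply group by group. The tolerance is fixed and positive, so exact identification is not covered. The type space is compact. We prove no rate of convergence in $M$, and under arrivals it may be slow because the population must be deconvolved. We also give no efficient algorithm for choosing the plan or evaluating (6).

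## References

Anonymous. Fixed-confidence identification of capacity-constrained treatment allocations with prognostic covariates. Under review at ICLR, 2027.

D. Brown and J. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 2020.

S. Casacuberta and M. Hardt. Good allocations from bad estimates. arXiv:2601.05597, 2026.

J. Chen, X. Chen, Q. Zhang, and Y. Zhou. Adaptive multiple-arm identification. *ICML*, 2017.

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

R. Degenne and W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

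A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series*, 2009.

J. Gu and R. Koenker. Invidious comparisons: Ranking and selection as compound decisions. *Econometrica*, 2023.

W. Hu and P. Frazier. An asymptotically optimal index policy for finite-horizon restless bandits. arXiv preprint, 2017.

M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Annals of Statistics*, 2013.

A. Orlitsky, N. Santhanam, K. Viswanathan, and J. Zhang. On modeling profiles instead of values. *UAI*, 2004.

M. Pérez-Ortiz, T. Lardy, R. de Heide, and P. Grünwald. E-statistics, group invariance and anytime-valid testing. *Annals of Statistics*, 2024.

P. Rigollet and J. Weed. Entropic optimal transport is maximum-likelihood deconvolution. *Comptes Rendus Mathématique*, 2018.

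H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *PNAS*, 2020.

Y. Zhou, X. Chen, and J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*, 2014.

## A Properties of the Characteristic Time

### A.1 Auxiliary lemmas

Records form a Polish space, namely a disjoint union over their length $n$. The continuous function $H(w)=\sum_ih(o_i)$ bounds $|\log L_u|$ and $|\log L_\pi|$. It is integrable for every admissible plan.

By Scheffé's lemma, $u\mapsto P_{u,a}$ is continuous in total variation. The family is therefore tight, and the moment bound makes $D_a$ continuous. If $\pi_j\to\pi$, then $\log L_{\pi_j}$ and the posterior means of continuous functions converge uniformly on compact sets of records.

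Let $P_v^\xi$ be the record law under type $v$. It is a subprobability if the plan may fail to stop under $v$. Its density with respect to $\mu$ is $L_v/L_\pi$, so
$$C(\nu)=D_{\rm KL}(\nu\,\|\,\nu_{\mathcal U}\otimes P^\xi).\tag{7}$$
Hence $C$ is convex and nonnegative, and it vanishes exactly when $\nu=\nu_{\mathcal U}\otimes P^\xi$. The true joint law $\pi\otimes P^\xi$ has cost zero and regret $B(\xi)$.

For probability laws $P,Q$ and an event $F$, data processing gives
$$P(F)\log\frac1{Q(F)}\le D_{\rm KL}(P\|Q)+\log2.\tag{8}$$

**Lemma 1 (Compactness).** *Let $\nu_j$ be laws of $(v,w)$ whose record marginals converge weakly to $\mu$, with $H$ uniformly integrable. A subsequence converges to a law $\nu$ with record marginal $\mu$. Along it, $\mathrm{Reg}$, $\mathbb E\log L_v$ and $\mathbb E\log L_\pi$ converge, and $\liminf I_{\nu_j}\ge I_\nu$. In particular, the infimum defining $J(\xi)$ is attained.*

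*Proof.* Both marginals are tight. The log likelihoods are continuous and bounded by $H$, and mutual information is weakly lower semicontinuous. By (1), the set in (4) contains a product law $\pi'\otimes\mu$, which has finite cost. □

**Lemma 2 (Repair).** *Let $z\in\Delta$ be random with mean $c'$, and let $c\in\Delta$. There is a stochastic matrix $S$, depending only on $(c',c)$, with $\mathbb E[zS]=c$ and $\mathbb E\|zS-z\|_1\le\|c-c'\|_1$.*

*Proof.* Take the transition matrix of a maximal coupling of $c'$ and $c$. Then $\mathbb E\|zS-z\|_1\le2\sum_ac'_a(1-S_{aa})=\|c-c'\|_1$. □

To *repair* a plan or an allocation, we apply this with $c$ a nearest point of $\mathcal C$.

**Lemma 3 (Probes).** *Let $R_u$ be the law of a probe of size $\eta>0$. The map $\pi\mapsto\int R_u\,\pi(du)$ is injective. Moreover, for $\psi\in L^1(\pi)$, the posterior mean of $\psi(u)$ given $n$ probe observations converges to $\psi(u)$ in $L^1$ as $n\to\infty$.*

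*Proof.* For bounded measurable $\phi$, let $\bar\phi(u)$ be the mean of $\phi(a,o)$ for one probe observation. These functions are continuous and separate types. Every probe length has positive probability, so the mixture determines $\int\prod_{i\le n}\bar\phi_i\,d\pi$ for all $n$. The Stone–Weierstrass theorem gives injectivity.

By the law of large numbers, $u$ is almost surely a measurable function of an infinite sequence of probe observations. Martingale convergence gives the second claim. □

**Lemma 4 (Slack).** *Let $\xi$ be admissible.*

*(a) If $\gamma>0$ and every explanation with regret greater than ε costs at least γ, then $t^*(\pi,\gamma)\le|\xi|$.*

*(b) For each $\eta>0$ there is an $\eta'>0$, not depending on $\xi$, such that $B(\xi)\le\varepsilon+\eta'$ implies $t^*(\pi,0)\le|\xi|+\eta$.*

*Proof.* Append a probe $w'$ of size $\eta$ to obtain a plan $\xi^+$ of size $|\xi|+\eta$. If the combined record does not show where the probe starts, adjoin that index from its conditional law given the record, independently of $v$. This changes neither the cost nor the regret of an explanation.

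(a) First, $C(\nu)\ge\gamma$ also holds when $\mathrm{Reg}(\nu)=\varepsilon$. To see this, mix $\nu$ with a small multiple of the product law supplied by (1). Concavity makes the regret exceed ε. Convexity of $C$ gives the claim as the mixing weight vanishes.

Let $\xi^+$ keep the decision of $\xi$. Let $\nu^+$ attain $J(\xi^+)$, and let $\nu$ be its marginal on $(v,w)$. The chain rule in (7) gives
$$C(\nu^+)=C(\nu)+\mathbb E\,D_{\rm KL}\big(\nu^+(dw'\mid v,w)\,\|\,R_v\big).$$
If $J(\xi^+)\le\gamma$, the last term vanishes. The law of $w'$ given $w$ is then $\int R_v\,\nu(dv\mid w)$. By the construction of $\xi^+$, it is also $\int R_u\,\pi(du\mid w)$. Lemma 3 gives $\nu=\pi\otimes P^\xi$, so $C(\nu)=0<\gamma$, a contradiction. Thus $J(\xi^+)>\gamma$, and we let $\eta\downarrow0$.

(b) Let $\zeta(u)$ attain $V(\pi)$. By Lemma 3, for some $n_0$ the posterior mean of $\zeta(u)$ given $n_0$ probe observations has Bayes regret at most $\varepsilon/2$. Its expectation lies in $\mathcal C$.

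Let $\xi^+$ use this decision when the probe has at least $n_0$ observations, and the decision of $\xi$ otherwise. The first event has probability $p>0$ and is independent of $(u,w)$. So $\xi^+$ is admissible, and with $\eta'=p\varepsilon/2$,
$$B(\xi^+)\le(1-p)(\varepsilon+\eta')+p\varepsilon/2<\varepsilon.$$
By (7), a zero-cost explanation of $\xi^+$ equals $\nu_{\mathcal U}\otimes P^{\xi^+}$. Its probe marginal forces $\nu_{\mathcal U}=\pi$, so its regret is $B(\xi^+)<\varepsilon$. Since $J(\xi^+)$ is attained, it is positive. □

### A.2 Proof of Proposition 1

If $J(\xi)>0$, then $B(\xi)<\varepsilon$, because the true joint law costs zero. Together with Lemma 4(b), this gives $t^*(\pi,0)=t_{\rm B}(\pi)$.

The right side of (5) is finite by (1) and the boundedness of $D_a$. Take $\alpha=q^0$ and let $\zeta$ attain $V(\pi)$. The inner infimum is attained, because the feasible laws of $(u,v,\zeta(u))$ form a compact set. A zero value would force $v=u$ and zero regret. Hence $0<T(\pi)<\infty$.

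*Lower bound.* A plan of size zero has $J=0$ by (1). For a plan of size $t>0$, let $t\alpha_a(u)$ be the expected number of uses of treatment $a$ under type $u$, and let $\zeta(u)=\mathbb E_uz$. Take any law of $(u,v)$ feasible in (5) and generate $w$ from $u$. The law of $(v,w)$ has regret at least ε. Data processing gives $I(v;w)\le I(u;w)=\mathbb E\log(L_u/L_\pi)$. By Wald's identity, the cost is at most
$$\mathbb E\log(L_u/L_v)=t\,\mathbb E\sum_a\alpha_a(u)D_a(u,v).$$
Thus $J(\xi)\le|\xi|/T(\pi)$, which gives $t^*\ge\gamma T$.

*Upper bound.* Fix $(\alpha,\zeta)$ and define a plan $\xi_t$ as follows. Run a probe of size $\sqrt t$ and form the posterior means $\hat\alpha,\hat\zeta$. Collect Poisson$(t\|\hat\alpha\|_1)$ further observations with treatment probabilities $\hat\alpha/\|\hat\alpha\|_1$, and output $\hat\zeta$. The plan is admissible and has size $t+\sqrt t$. By Lemma 3, $\hat\zeta\to\zeta(u)$ in $L^1$, and the treatment counts divided by $t$ converge to $\alpha(u)$ in $L^1$.

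Couple an explanation attaining $J(\xi_t)$ with the true type, conditionally independently given $w$. Dropping its information term gives
$$J(\xi_t)\ge\mathbb E\log(L_u/L_v)-I(u;w).$$
Partition $\mathcal U$ into $k$ cells within which all divergences are at most $\beta$. Then $I(u;w)\le\log k+\beta|\xi_t|$, so $I(u;w)=o(t)$. The $L^1$ law of large numbers in the space of continuous functions on $\mathcal U$, with envelope $2h$, gives
$$\mathbb E\sup_v\Big|\log\frac{L_u}{L_v}-t\sum_a\alpha_a(u)D_a(u,v)\Big|=o(t).$$
The laws of $(u,v,\alpha(u),\zeta(u))$ are tight, and each limit is feasible in (5). Hence $\liminf J(\xi_t)/t$ is at least the inner infimum in (5). Optimizing over $(\alpha,\zeta)$ gives $\limsup t^*/\gamma\le T$. □

## B Proof of the Many-Group Lower Bound

Fix $t<t'<t^*(\pi,\gamma)$ and truncate the procedure.

- Under recruitment, cut it off after $\lfloor tM\rfloor$ observations.
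- Under arrivals, attach the clock of Section 4.1 and run until time $t'$, continuing with $q^0$ after $\tau$.

Let $F_M$ be the event that the original procedure stops by the cutoff with $\tau\le tM$. Then $\bar{\mathbb P}(\tau\le tM)\le\bar{\mathbb P}(F_M)+o(1)$. Keep the original output on $F_M$, and use a fixed feasible allocation otherwise.

Let $w_m$ be the resulting records and $\mu_M$ their empirical law. Write $\pi_M=\pi_{\mathbf u}$, and let $\mathbb P_M$ be the joint law of types and data when the types are independent draws from $\pi_M$. Under $\mathbb P_M$, the types remain independent given any history, because the likelihood factorizes over groups.

### B.1 Reduction to a single group

**Lemma 5 (Transfer).** *Under $\bar{\mathbb P}$, one can define auxiliary types $\tilde u_m$, uniformly within $o(1)$ of the true types, such that the law of $(\tilde{\mathbf u},\text{data})$ has divergence $o(M)$ from $\mathbb P_M$.*

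*Proof.* Partition $\mathcal U$ into $k_M$ cells whose diameters tend to zero slowly enough that $k_M\log M=o(M)$. After relabeling, draw each $\tilde u_m$ independently from $\pi_M$ conditioned on the cell of the true type.

Then $\tilde{\mathbf u}$ has law $\pi_M^{\otimes M}$ conditioned on the cell counts equaling their expectations. That event has probability at least $(M+1)^{-k_M}$ (Cover & Thomas, 2006, Theorem 11.1.4). By the chain rule and convexity, the divergence is at most $k_M\log(M+1)$ plus $t'M$ times the largest within-cell value of $D_a$. Both terms are $o(M)$. □

By (8), events with exponentially small $\mathbb P_M$-probability have vanishing $\bar{\mathbb P}$-probability. Events with $\bar{\mathbb P}$-probability bounded below have $\mathbb P_M$-probability $e^{-o(M)}$.

**Lemma 6 (Limits are plans).** *Suppose events $E_M$ satisfy $\limsup\bar{\mathbb P}(E_M)>0$. There is an admissible plan of size at most $t'$, with record law $\mu$, such that along one subsequence*
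$$\liminf\bar{\mathbb P}(E_M\cap\{\mu_M\in\mathcal N\})>0$$
*for every open neighborhood $\mathcal N$ of $\mu$.*

*Proof.* The mean measures $\bar{\mathbb E}\mu_M$ are tight, since the mean record length is at most $t'$ and the laws $P_{u,a}$ are tight. Hence the laws of $\mu_M$ are tight. Along a subsequence, $(\mu_M,\mathbf 1_{E_M})$ converges in law to $(\mu_\infty,e)$ with $\mathbb P(e=1)>0$. Choose $\mu$ in the support of $\mu_\infty$ given $e=1$. The portmanteau theorem gives the displayed inequality.

To identify $\mu$, fix $i$ and consider the following functions of a record. In each, $\phi$ is a bounded continuous function of the entries preceding the one being tested, and $\psi$ is bounded and continuous.

1. *Observations:* $\mathbf 1\{n\ge i\}\,\phi\,[\psi(o_i)-\bar\psi_\pi]$, where $\bar\psi_\pi$ is the posterior predictive mean of $\psi(o_i)$ under $\pi$.
2. *Treatments:* $\mathbf 1\{n\ge i\}\,\phi\,[\lambda_{a_i}-\max_{q\in\mathcal Q}\lambda^\top q]$, with $\phi\ge0$ and $\lambda\in\mathbb R^{\mathcal A}$.
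3. *Times, under arrivals:* $\mathbf 1\{n\ge i-1\}\,\phi\,\big[\mathbf 1\{n\ge i\}\psi(s_i)-\int_{s_{i-1}}^{t'}\psi(s)e^{-(s-s_{i-1})}ds\big]$, with $s_0=0$.

All three are bounded and continuous. Temporarily replace $\pi$ by $\pi_M$ in the first, and sum each function over the groups in the order in which its terms are generated. Under $\mathbb P_M$, the first sum is a martingale and the second a supermartingale. The third is a martingale in the filtration that reveals each group's next exponential gap immediately after its previous observation. Each sum has at most $M$ bounded terms.

By Azuma's inequality and Lemma 5, the integrals against $\mu_M$ tend to zero in $\bar{\mathbb P}$-probability for the first and third functions. For the second, the positive part tends to zero. Tightness and uniform convergence on compact sets let us restore $\pi$.

Each limiting constraint defines a closed set of probability one for $\mu_\infty$, so it holds at $\mu$. The same is true of $\int z\,d\mu\in\mathcal C$ and, under recruitment, of $\int n\,d\mu\le t'$.

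Thus, under $\mu$, observations follow the posterior predictive law, conditional treatment probabilities lie in $\mathcal Q$, and any arrival times are Poisson. Define a plan by the conditional laws under $\mu$ of the treatments, of the decision, and, under recruitment, of stopping. With $u\sim\pi$, its record has the same successive conditional laws as $\mu$, and hence has law $\mu$. □

### B.2 Change of measure

**Lemma 7 (Cheap explanations cause errors).** *Let $\nu$ explain $\mu$, with $\mathrm{Reg}(\nu)>\varepsilon$ and $C(\nu)<\gamma$. There are priors $\pi'_M$, a number $\gamma'<\gamma$, and a neighborhood $\mathcal N$ of $\mu$ with the following property. Define*
$$\Lambda(d\mathbf v)=\prod_m\frac{L_{v_m}(w_m)}{L_{\pi_M}(w_m)}\,\pi'_M(dv_m),\qquad Z=\Lambda(\mathcal U^M),\qquad \mathcal B=\{\mathbf v:\mathrm{Reg}(\mathbf v,\mathbf z)>\varepsilon\}.$$
*For large $M$, all records with $\mu_M\in\mathcal N$ and $Z\le e^M$ satisfy $\Lambda(\mathcal B)\ge e^{-\gamma'M}$.*

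*Proof.* Choose $\eta\in(0,1)$ and $\gamma'$ with $C(\nu)-\log(1-\eta)<\gamma'<\gamma$. Set $\pi'_M=(1-\eta)\nu_{\mathcal U}+\eta\pi_M$. If no neighborhood worked, there would be a deterministic sequence of violating records with $M\to\infty$, $\mu_M\to\mu$ and $Z\le e^M$. We show that the bound eventually holds along any such sequence.

For a law $\kappa$ on $\mathcal U$, let
$$c_M(\kappa,w)=D_{\rm KL}(\kappa\|\pi'_M)+\int\log\frac{L_{\pi_M}(w)}{L_v(w)}\,\kappa(dv).$$
This is convex in $\kappa$. At the posterior $\kappa=\pi_M(\cdot\mid w)$, it equals $\int\log(d\pi_M/d\pi'_M)\,d\kappa\le\log(1/\eta)$.

Write $\kappa_w=\nu(\cdot\mid w)$ and
$$c(w)=D_{\rm KL}(\kappa_w\|\nu_{\mathcal U})+\int\log\frac{L_\pi(w)}{L_v(w)}\,\kappa_w(dv).$$
This function is $\mu$-integrable with integral $C(\nu)$. Given $\beta>0$, choose a compact set $\mathcal K$ with $\mu(\mathcal K^c)\le\beta$ and $\int_{\mathcal K^c}|c|\,d\mu\le\beta$.

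Since $\mu_M\to\mu$, we can couple a uniform index $m$ with $w\sim\mu$ so that, with probability tending to one, $w_m$ and $w$ are within distance $d_M\to0$. If this happens and $w\in\mathcal K$, draw $v\sim\kappa_w$. Otherwise draw $v\sim\pi_M(\cdot\mid w_m)$. Let $\kappa_m$ be the law of $v$ given $m$.

In the first case, continuity near $\mathcal K$ gives $c_M(\kappa_w,w_m)\le c(w)-\log(1-\eta)+o(1)$ uniformly. Convexity therefore yields
$$\frac1M\sum_mc_M(\kappa_m,w_m)\le C(\nu)-\log(1-\eta)+\beta+\beta\log(1/\eta)+o(1).\tag{9}$$

Under $\bigotimes_m\kappa_m$, independence makes the empirical law of $(v_m,z_m)$ concentrate around its mean. That mean is within Prokhorov distance $\beta+o(1)$ of the law of $(v,z)$ under $\nu$. Fix $\beta$ small enough that $\mathcal B$ has probability $p_M\to1$ and the limit of the right side of (9) is below $\gamma'$.

The divergence of $\bigotimes_m\kappa_m$ from $\Lambda/Z$ is $\sum_mc_M(\kappa_m,w_m)+\log Z$. By (8),
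$$p_M\log\frac1{\Lambda(\mathcal B)}\le\sum_mc_M(\kappa_m,w_m)+(1-p_M)\log Z+\log2.$$
The claim follows from (9) and $\log Z\le M$. □

### B.3 Proof of Theorem 1

*Case $\gamma>0$.* Suppose $\limsup\bar{\mathbb P}(F_M)>0$. Lemma 6 gives a plan of size less than $t^*(\pi,\gamma)$. By Lemma 4(a), it has an explanation with regret above ε and cost below γ. Apply Lemma 7 and average the correctness requirement over $(\pi'_M)^{\otimes M}$. Since $\mathbb E_MZ\le1$, along the subsequence
$$\delta\ge\mathbb E_M[\mathbf 1_{F_M}\Lambda(\mathcal B)]\ge e^{-\gamma'M}\big\{\mathbb P_M(F_M,\ \mu_M\in\mathcal N)-e^{-M}\big\}\ge e^{-\gamma'M-o(M)}.$$
The last step uses Lemmas 5 and 6. This contradicts (2).

*Case $\gamma=0$.* Let $E_M$ be the event that $F_M$ occurs and the output has regret at most ε. Suppose $\limsup\bar{\mathbb P}(E_M)>0$. Lemma 6 gives a plan $\xi$ of size less than $t^*(\pi,0)=t_{\rm B}(\pi)$, so $B(\xi)>\varepsilon$.

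Under $\mathbb P_M$, Hoeffding's inequality conditional on the data shows that
$$\frac1M\sum_mz_m^\top\big\{\theta(\tilde u_m)-\mathbb E_{\pi_M}[\theta\mid w_m]\big\}$$
exceeds any fixed level in absolute value with exponentially small probability. By Lemma 5, tightness, and continuity of $V$, the regret of the output under $\bar{\mathbb P}$ equals
$$V(\pi)-\int z^\top\mathbb E_\pi[\theta\mid w]\,d\mu_M+o_P(1).$$
The leading expression is continuous in $\mu_M$ and equals $B(\xi)>\varepsilon$ at $\mu$. This contradicts Lemma 6 for a small neighborhood $\mathcal N$. Hence $\bar{\mathbb P}(E_M)\to0$ and $\bar{\mathbb P}(F_M)\le\delta+o(1)$.

In both cases $\bar{\mathbb E}\tau\ge tM(1-\delta_\infty-o(1))$. Letting $t\uparrow t^*(\pi,\gamma)$ completes the proof. □

## C Proof of the Attainment Theorem

### C.1 Auxiliary lemmas

**Lemma 8.** *The pilot and the fallback of Section 4.1 exist.*

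*Proof.* Measure distances between laws by $\sum_j2^{-j}|\int\phi_j\,d(P-Q)|$, where the $\phi_j$ are measure-determining and bounded by one. The empirical law of $n$ independent variables has expected distance at most $n^{-1/2}$ from its mean. A continuous injection on a compact set has a uniformly continuous inverse. For such a parametrization, minimum-distance estimation over increasingly fine finite nets is therefore uniformly consistent.

Apply this to $\pi\mapsto\int R_u\,d\pi$, using Lemma 3 and one probe per group. For each fixed probe size we obtain a uniformly consistent estimator of $\pi_{\mathbf u}$. Letting $\eta_M\to0$ slowly enough gives the pilot.

Apply it next to the law of one probe observation, as a function of $u$. For some $t_0$, a probe of size $t_0$ gives an estimate in $[-b,b]^{\mathcal A}$ that is within $\varepsilon/4$ of $\theta(u)$ in every coordinate with probability at least $3/4$. The coordinatewise median of $k$ repetitions fails with probability at most $e^{-k/8}$.

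Optimize the allocation for these medians. If a fraction $c$ of the groups fail, its regret is at most $\varepsilon/2+4bc$. Thus the error probability is at most $2^M\exp\{-k\varepsilon M/(64b)\}$. Taking $k$ of order $1+M^{-1}\log(1/\delta')$ gives the fallback. □

**Lemma 9 (Evidence growth).** *Let $\xi$ be admissible for $\pi$, with bounded length under recruitment. Run it on all groups and repair the decisions. If the empirical type distribution and $\hat\pi$ both converge to $\pi$, then $\mathbb P(M^{-1}\log\mathcal E\ge J(\xi)-\beta)\to1$ for every $\beta>0$.*

*Proof.* The length is bounded or Poisson, so $u\mapsto P_u^\xi$ is continuous in total variation and $\sup_u\mathbb E_uH^2<\infty$. By independence, the empirical record law $\mu_M$ converges to $\mu$ in probability and $\int H^2d\mu_M=O_P(1)$. Lemma 2 shows that repair preserves this convergence.

It therefore suffices to prove $\liminf M^{-1}\log\mathcal E\ge J(\xi)$ for deterministic records with $\mu_M\to\mu$ and $\int H^2d\mu_M$ bounded. Pass to a subsequence attaining the lower limit. The logarithm of the numerator of (6), divided by $M$, tends to $\mathbb E_\mu\log L_\pi$.

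We may assume that the denominator is positive. Choose $\mathbf v$ attaining at least half of the supremum, and let $A_M$ be the corresponding average over $g$. Let $\kappa$ be the law on permutations proportional to the summands. Then
$$\log A_M=\mathbb E_\kappa\sum_m\log L_{v_{g(m)}}(w_m)-D_{\rm KL}(\kappa\|\mathrm{Unif}).\tag{10}$$
Let $\nu_M$ be the law of $(v_{g(m)},w_m)$ for independent $g\sim\kappa$ and uniform $m$. All relabelings have the same empirical type distribution, so $\mathrm{Reg}(\nu_M)=\mathbb E_\kappa\mathrm{Reg}(g\mathbf v,\mathbf z)>\varepsilon$. By Lemma 1, a further subsequence converges to an explanation $\nu$ with regret at least ε. The first term of (10), divided by $M$, tends to $\mathbb E_\nu\log L_v$.

Partition $\mathcal U$ into $k$ sets with $\nu_{\mathcal U}$-null boundaries, and let $[v]$ denote the cell of $v$. For uniform $g$, the string $([v_{g(m)}])_m$ is uniform on a set of size at least $(M+1)^{-k}e^{M\,\mathrm{Ent}([v])}$ (Cover & Thomas, 2006, Theorem 11.1.3). Under $\kappa$, subadditivity bounds its entropy by $M\,\mathrm{Ent}([v]\mid m)$. Data processing gives
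$$\frac1MD_{\rm KL}(\kappa\|\mathrm{Unif})\ge I([v];m)-o(1)\ge I_{\nu_M}([v];w)-o(1).$$
Take the lower limit, and then refine the partition so that its diameter tends to zero. The resulting lower bound is $I_\nu(v;w)$. Substituting in (10) gives $\liminf M^{-1}\log\mathcal E\ge C(\nu)\ge J(\xi)$. □

### C.2 Proof of Theorem 2

*Validity.* Condition on the pilot, and let $F$ be the event that Step 2 produces an output. Independent copies of a plan, the abort event, the repair, and (6) all treat labels symmetrically. The probability of a wrong output in Step 2 is therefore the same at $\mathbf u$ and at every $g\mathbf u$.

Let $\mathbb E_0$ refer to observations drawn from the laws $P_{0,a}$. Averaging over $g$, that probability equals
$$\mathbb E_0\Big[\mathbf 1_F\frac1{M!}\sum_g\mathbf 1\{\mathrm{Reg}(g\mathbf u,\mathbf z)>\varepsilon\}\prod_mL_{u_{g(m)}}(w_m)\Big]\le\delta'\,\mathbb E_0\Big[\mathbf 1_F\prod_mL_{\hat\pi}(w_m)\Big]\le\delta'.$$
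The last expectation is the probability of $F$ under independent types from $\hat\pi$. The fallback adds at most $\delta'$, so the total error is at most $\delta/M$. Every step terminates almost surely.

*Sample size.* Fix an admissible $\xi$ with $J(\xi)>\gamma$. Under recruitment, truncate it at $N$ observations and repair it. As $N\to\infty$, the record laws converge to $\mu$ with $H$ dominated. Lemma 1 gives $J>\gamma$ for large $N$, and the size does not increase. We may thus assume bounded length.

Consider all $\hat\pi$ within $\eta_M$ of $\pi_{\mathbf u}$ and all $\mathbf v$ with $d(\pi_{\mathbf v},\hat\pi)\le\eta_M$. Every sequence of such pairs satisfies the hypotheses of Lemma 9, and $M^{-1}\log(1/\delta')\to\gamma$. Uniformly over these pairs, Step 2 with plan $\xi$ therefore succeeds with probability tending to one and costs at most $|\xi|M+o(M)$ in expectation. The fallback costs $O(M)$.

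When the pilot is accurate, the selected plan consequently has expected remaining cost at most $|\xi|M+o(M)$. The pilot costs $\eta_MM$, and an inaccurate pilot contributes at most $\eta_M\{M/\sqrt{\eta_M}+O(M)\}=o(M)$. Taking the infimum over $\xi$ gives $\limsup\mathbb E_{\mathbf u}\tau/M\le t^*(\pi,\gamma)$.

The law of $\tau$ is invariant under relabeling. Theorem 1 at error level $\delta/M$ gives $\mathbb E(t^*-\tau/M)_+\to0$. The two bounds together give convergence in $L^1$. □

## D Proofs for the Examples

### D.1 Proof of Proposition 2

(a) Every coarsened procedure is also a full procedure, so Corollary 1 gives the inequality.

Centering gives $D_a(u,v)\ge(\theta_a(u)-\theta_a(v))^2/2$, with equality when the prognostic functions agree. Restricting $(\alpha,\zeta)$ in (5) to functions of $\theta$ gives $T_{\rm F}\le T_0$. Conversely, given any $(\alpha,\zeta)$, restrict the alternatives to keep $r$ and to draw new means given $\theta$ alone. Their cost and regret depend only on $\mathbb E[\alpha\mid\theta]$ and $\mathbb E[\zeta\mid\theta]$. Hence $T_{\rm F}\ge T_0$.

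(b) Both quantities are Bayes times. A plan for $\pi$ can subtract the common $r$, after which $X$ is independent noise. Each experiment can therefore simulate the other.

(c) Let $X$ be uniform on $\{-k,\dots,k\}^N$, and take the unit ball of the linear kernel. Let $\theta_0=0$ and let $\theta_1=\pm1$ with equal probability, so that $V=1/2$. Under $\pi_1$, set $r_a(x)=x_1$. Under $\pi_2$, set $r_a(x)=x_j$, with $j$ uniform on $\{1,\dots,N\}$ and independent of $\theta$. The coarsened law is the same in both populations and does not depend on $N$. By (b), $t^*_{\rm F}(\pi_1)=t^*_0$, which is finite and depends on neither $k$ nor $N$.

The laws of one coarsened observation under the two signs differ by at most $2/(2k+1)$ in total variation. A coarsened plan of size $t$ thus has value at most $t/(2k+1)$. Regret at most $1/4$ requires $t\ge(2k+1)/4$. Fix $k$ so that $t^*_{\rm C}\ge Kt^*_0$.

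Under $\pi_2$, condition on a group having $n$ arrivals. Compare its covariate matrix paired with column $j$ against the same matrix paired with an independent uniform column. The total variation distance is the expected distance between the empirical law of $N$ columns and the uniform law. By Cauchy–Schwarz, this is at most $\frac12\sqrt{(2k+1)^n/N}$.

Its Poisson average tends to zero as $N\to\infty$, uniformly over durations at most $t^*_{\rm C}+1$. Take a full plan of such a duration with Bayes regret at most ε. Supply it with independent artificial covariates and repair it. The result is a coarsened plan of the same size with Bayes regret at most $\varepsilon+o(1)$. Lemma 4(b), applied to the two coarsened types, gives $\liminf_Nt^*_{\rm F}(\pi_2)\ge t^*_{\rm C}$. □

### D.2 Proof of Proposition 3

Every plan has zero Bayes regret, so $t_{\rm B}=0$. In (5), take $\alpha=(1/2,1/2)$. Regret at least ε requires $\mathbb E|\theta_1(v)-\theta_0(v)|\ge\varepsilon$. The cost is then at least $\mathbb E[\theta_0(v)^2+\theta_1(v)^2]/4\ge\varepsilon^2/8$, so $T_{\rm F}\le8/\varepsilon^2$.

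Set $t=\sqrt\gamma/(12\varepsilon^2)$, which lies in $[1,(24\varepsilon)^{-2}]$, and take any admissible plan of size at most $t$. Let $\pi'$ have $r=0$, $\theta_0=0$, and $\theta_1=\pm d$ with equal probability, where $d=4\varepsilon$. Define $\nu$ by drawing $w\sim\mu$ and then $v\sim\pi'(\cdot\mid w)$.

Let $N_1$ be the number of treated outcomes and $S$ their sum. Since $I_\nu\le\mathbb ED_{\rm KL}(\pi'(\cdot\mid w)\|\pi')$,
$$C(\nu)\le\mathbb E_\mu\log\frac{L_\pi}{L_{\pi'}}=\mathbb E\big[d^2N_1/2-\log\cosh(dS)\big].$$
The sum $S$ is a martingale whose increments are standard Gaussian or zero. Hence $\mathbb ES^2=\mathbb EN_1\le t$ and $\mathbb ES^4\le3\mathbb En^2\le3(t+t^2)$. Using $\log\cosh x\ge x^2/2-x^4/12$ gives
$$C(\nu)\le d^4(t+t^2)/4\le128\varepsilon^4t^2<\gamma.$$

The posterior mean of $\theta_1(v)$ is $d\tanh(dS)$, and $\mathbb E|\tanh(dS)|\le d\sqrt t$. Thus $V(\nu_{\mathcal U})\ge d/2-d^2\sqrt t/2$, while the plan's value under $\nu$ is at most $d^2\sqrt t$. It follows that $\mathrm{Reg}(\nu)\ge2\varepsilon-24\varepsilon^2\sqrt t\ge\varepsilon$. Every such plan has $J<\gamma$, so $t^*_{\rm F}(\pi,\gamma)\ge t$. □
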